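\documentclass[oneside, 12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\HH}{\mathcal H}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[The H\"older threshold $1/3$]{The H\"older Threshold $1/3$ in the Central Limit Theorem for Zeros of Derivatives of Random Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 30C15, 60F05; secondary: 60G57, 60G60}

\begin{abstract}
Let $p_n$ be a polynomial with $n$ i.i.d. zeros. We assume that their density $\rho$ is supported on a bounded Lipschitz domain, is bounded above and away from zero there, and has a Cauchy transform satisfying a mild non-degeneracy condition. Let $\rho$ be $\beta$-H\"older on the domain and let the test function be bounded and $\alpha$-H\"older, where exponent $0$ means merely measurable. We show that, for each fixed $k$, the centered linear statistics of the zeros of $p_n^{(k)}$ and of $p_n$ obey the same central limit theorem whenever $s=\alpha+\beta\ge 1/3$. The constant $1/3$ cannot be lowered. For $0<s<1/3$ the fluctuations are $O(n^{1-3s/2}(\log n)^{-(1-s)/2})$, and for $\alpha,\beta>0$ a rotation invariant example attains this order along a subsequence. A second example has a non-Gaussian subsequential limit, given by an imaginary multiplicative chaos.
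\end{abstract}

\maketitle

\section{Introduction}

Let $Z_1,Z_2,\ldots$ be independent complex random variables with a common law $\nu$, and let
\[
p_n(z)=(z-Z_1)\cdots(z-Z_n).
\]
For a fixed integer $k\ge1$ and $n>k$, write $X^{n,k}_1,\ldots,X^{n,k}_{n-k}$ for the zeros of the $k$th derivative $p_n^{(k)}$.

The law of large numbers for these points is well understood. Following Pemantle and Rivin \cite{pr}, Kabluchko \cite{k} proved that for $k=1$ their empirical measure converges to $\nu$ in probability, whatever $\nu$ is. Michelen and Vu \cite{mv} obtained almost sure convergence for every fixed $k$. Derivatives of order $o(n)$ were treated recently by Zhu \cite{z} and by Jalowy \cite{j}, who also gives a rate for $C^2$ test functions.

Hu and Chang \cite{hc} proposed that finer limit theorems, in particular the central limit theorem for centered linear statistics, also pass from $p_n$ to $p_n^{(k)}$. For non-real zeros their test functions are holomorphic in a strip, and they suggested in a closing remark that less regularity might suffice. O'Rourke and Williams \cite[Theorem 2.17]{ow} proved the central limit theorem for $k=1$ and test functions in $C^2_c$, when $\nu$ has a bounded density and a finite mean. Under a further condition on $\nu$ they matched zeros and critical points at average distance $O((\log n)^9/n)$ \cite[Theorem 2.3]{ow}. By Jensen's inequality, the two linear statistics then differ by $o(\sqrt n)$ in probability for H\"older exponents larger than $1/2$. We know of no result for rougher test functions.

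The purpose of this paper is to find exactly how far the regularity can be relaxed. Let
\[
m(z)=\int\frac{d\nu(\zeta)}{z-\zeta}
\]
and let $dA$ denote area. We make two assumptions.

{\bf A1}. We have $d\nu=\rho\,dA$, where $\rho$ vanishes outside a bounded Lipschitz domain $D$ and lies between two positive constants on $D$.

{\bf A2}. We have $\int|m|^{-9/5}\,d\nu<\infty$.

Assumption {\bf A2} follows from the condition $\nu\{|m|<\epsilon\}\le C\epsilon^2$ used in \cite{ow}. Both assumptions hold for the uniform law on a disc.

For $0\le\alpha\le1$, let $\HH_\alpha$ be the class of bounded Borel functions with $|f(z)-f(w)|\le C|z-w|^\alpha$. Thus $\HH_0$ consists of all bounded Borel functions. Test functions are defined on $\C$, whereas $\rho\in\HH_\beta$ refers to the restriction of $\rho$ to $D$. The linear statistics and their centered versions are
\[
L_n(f)=\sum_{j=1}^nf(Z_j),\qquad L_n^{(k)}(f)=\sum_{j=1}^{n-k}f(X_j^{n,k}),
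\]
\[
\bar L_n(f)=L_n(f)-\E L_n(f),\qquad \bar L_n^{(k)}(f)=L_n^{(k)}(f)-\E L_n^{(k)}(f).
\]
Given $\alpha,\beta\in[0,1]$, put
\[
s=\alpha+\beta,\qquad \sigma_n=n^{1-3s/2}(\log n)^{-(1-s)/2}.
\]

\begin{theorem}\label{t1}
Assume {\bf A1} and {\bf A2}. Let $\rho\in\HH_\beta$, let $f\in\HH_\alpha$ be real, and fix $k\ge1$.

{\rm(a)} If $s\ge1/3$, then $\E|\bar L_n^{(k)}(f)-\bar L_n(f)|=o(\sqrt n)$. In particular, $\bar L_n^{(k)}(f)/\sqrt n$ converges in law to $N(0,\Var f(Z_1))$.

{\rm(b)} If $0<s<1/3$, then $\E|\bar L_n^{(k)}(f)|=O(\sigma_n)$.
\end{theorem}

\begin{theorem}\label{t2}
Let $\alpha,\beta>0$, $s<1/3$ and $k\ge1$. There are a radial density $\rho\in\HH_\beta$ on the unit disc satisfying {\bf A1} and {\bf A2}, and a real, radial, compactly supported $f\in\HH_\alpha$, such that $\bar L_n^{(k)}(f)/\sigma_n$ has a non-degenerate normal limit along a subsequence.
\end{theorem}

\begin{theorem}\label{t3}
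Let $\alpha,\beta\ge0$, $s<1/3$ and $k\ge1$. There are $\rho$ and $f$ of the kind described in Theorem \ref{t2}, a constant $c>0$, degrees $n_l\to\infty$ and numbers $b_l\ge n_l^{1/2+c}$ such that $\bar L_{n_l}^{(k)}(f)/b_l$ converges in law to a non-degenerate random variable which is not normal. This variable is the real part of the imaginary multiplicative chaos \eqref{chaos}. Consequently, no centering and scaling gives the full sequence $L_n^{(k)}(f)$ a non-degenerate normal limit.
\end{theorem}

\begin{remark}
Under {\bf A1} and {\bf A2}, the central limit theorem therefore passes to $p_n^{(k)}$ for all $f\in\HH_\alpha$ and $\rho\in\HH_\beta$ if and only if $\alpha+\beta\ge1/3$. At one end, a $1/3$-H\"older test function needs no continuity of $\rho$. At the other, if $\rho$ is $1/3$-H\"older, the number of zeros of $p_n^{(k)}$ in an arbitrary Borel set $B$ with $0<\nu(B)<1$ is asymptotically normal. The zeros in our examples are bounded, so they meet the conditions of \cite[Theorem 1]{hc} for the scaling $\sqrt n$.
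\end{remark}

\begin{remark}
Here is the source of the exponent. Most zeros $Z_j$ are paired with a critical point near $Z_j-1/(nm(Z_j))$, as shown by Hanin \cite{h}. Kabluchko and Seidel \cite{ks} and O'Rourke and Williams \cite{ow} found that this point fluctuates on the scale $n^{-3/2}\sqrt{\log n}$. These fluctuations all come from one random field, so they are correlated over long distances. If $f$ and $\rho$ both oscillate with wavelength $n^{-3/2}$, the $n$ small displacements can add up coherently to about $n\cdot n^{-3s/2}$. This equals $\sqrt n$ when $s=1/3$. The logarithm in $\sigma_n$ decides the endpoint.
\end{remark}

Section 2 contains four comparison estimates. Section 3 contains the proofs of the theorems and two further remarks.

\section{Comparison estimates}

From now on $n$ is large, and $C,c$ denote positive constants independent of $n$. We write $\ii=\sqrt{-1}$, $Q=[-\frac12,\frac12]^2\subset\C$ and $\lg(z,w)=\log(2+|z-w|^{-1})$.

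We begin with a version of the Rouch\'e argument behind the pairing results of \cite{h,ks,ow}. Given $y_1,\ldots,y_n\in\C$ and $\delta\ge0$, put
\[
\Lambda_j=\sum_{i\ne j}\frac1{y_j-y_i},\quad R_j=\sum_{i\ne j}\frac1{|y_j-y_i|^2},\quad r_j=\delta+\frac1{|\Lambda_j|},\quad \eta_j=\frac{r_jR_j}{|\Lambda_j|^2}.
\]
Call $j$ \emph{good} if these quantities are finite and $r_j^2R_j\le c_0$, where $c_0=c_0(k)>0$ is sufficiently small.

\begin{lemma}\label{pair}
On the polydisc $\max_i|z_i-y_i|\le3\delta$ there are holomorphic functions $\Delta_j(z_1,\ldots,z_n)$, indexed by the good $j$, such that the points $z_j-\Delta_j$ are distinct zeros of the $k$th derivative of $\prod_i(z-z_i)$, and
\[
|\Delta_j|\le(k+1)/|\Lambda_j|,\qquad|\Delta_j-k/\Lambda_j|\le C\eta_j.
\]
Changing a single $z_i$, $i\ne j$, changes $\Delta_j$ by at most $C\delta|\Lambda_j|^{-2}|y_j-y_i|^{-2}$.
\end{lemma}

\begin{proof}
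Let $h$ be holomorphic on $|\zeta|<k+2$ with small supremum norm $\|h\|$, and let $q'/q=1+h$. Each $q^{(l)}/q$ is a polynomial in $h,h',\ldots$ with constant term $1$. Hence
\[
(\zeta q)^{(k)}/q=\zeta+k+O(\|h\|)\qquad\text{on }|\zeta+k|\le1.
\]
By Rouch\'e's theorem this function has exactly one zero $\zeta(h)$ in that disc, and $\zeta(0)=-k$. The zero is given by a contour integral, so it is holomorphic in any parameter on which $h$ depends holomorphically. Cauchy's estimate on complex lines then gives $|\zeta(h)-\zeta(\tilde h)|\le C\|h-\tilde h\|$ for small $h,\tilde h$.

For good $j$, take $z=z_j+\zeta/\Lambda_j$ and $q=\prod_{i\ne j}(z-z_i)$, so that
\[
h(\zeta)=\frac1{\Lambda_j}\sum_{i\ne j}\Big(\frac1{z-z_i}-\frac1{y_j-y_i}\Big).
\]
We have $|y_j-y_i|\ge r_j/\sqrt{c_0}$ and $|(z-z_i)-(y_j-y_i)|\le(k+8)r_j$. Thus $\|h\|\le Cr_jR_j/|\Lambda_j|\le Cc_0$. Changing $z_i$ changes $h$ by at most $C\delta|\Lambda_j|^{-1}|y_j-y_i|^{-2}$. The function $\Delta_j=-\zeta(h)/\Lambda_j$ therefore satisfies the stated bounds. The zeros are distinct because $z_j-\Delta_j$ lies within $(k+4)r_j$ of $y_j$.
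\end{proof}

Now assume {\bf A1} and {\bf A2}, and let $\kappa(z,\zeta)=(z-\zeta)^{-1}-m(z)$. The function $m$ is bounded, and for $z,w,\zeta\in D$,
\begin{equation}\label{kernel}
|\kappa(z,\zeta)|\le\frac C{|z-\zeta|},\qquad\int\frac{d\nu(\zeta)}{|z-\zeta||w-\zeta|}\le C\lg(z,w).
\end{equation}
Put
\[
M_j=(n-1)m(Z_j),\qquad\mu_j=|m(Z_j)|,\qquad\xi_j=\sum_{i\ne j}\kappa(Z_j,Z_i),
\]
\[
T_j=|\xi_j|^2+\sum_{i\ne j}|Z_j-Z_i|^{-2},\qquad\Theta_j=\frac{T_j}{n\mu_j^3}.
\]

\begin{lemma}\label{typical}
For $0<\theta<1$,
\begin{equation}\label{mom}
\E[T_j^\theta\mid Z_j]\le C_\theta(n\log n)^\theta,\qquad\text{and hence}\qquad\E\Theta_j^{3/5}\le C\log n.
\end{equation}
There are events $\mathcal G_j$ with $\PP(\mathcal G_j^c)=o(n^{-1/2})$ on which the following holds. Whenever $0\le\delta\le n^{-5/6}$ and $\max_i|y_i-Z_i|\le\delta$, the index $j$ is good, $|\Lambda_j|\ge|M_j|/2\ge c\sqrt n$, and
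\begin{equation}\label{exp}
\eta_j+\Big|\frac k{\Lambda_j}-\frac k{M_j}+\frac{k\xi_j}{M_j^2}\Big|\le C\Big(\delta+\frac1n\Big)\frac{\Theta_j}n.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $Z_j$ and split $\sum_i|Z_j-Z_i|^{-2}$ at distance $n^{-1/2}$. The far terms have total mean at most $Cn\log n$. By subadditivity, the $\theta$th moment of the sum of the near terms is at most $Cn\cdot n^{\theta-1}$. For $\theta\ge1/2$, the Marcinkiewicz--Zygmund inequality bounds $\E|\xi_j|^{2\theta}$ by $C\E(\sum_i|\kappa(Z_j,Z_i)|^2)^\theta$. With Jensen's inequality and {\bf A2}, this gives \eqref{mom}.

Let $\mathcal G_j=\{T_j\le c_1\min(n^{5/3},|M_j|^2)\}$ with $c_1$ small. Markov's inequality with $\theta=4/5$ gives $\PP(\mathcal G_j^c)\le Cn^{-8/15}\log n$. On $\mathcal G_j$ we have $|Z_j-Z_i|\ge\delta/\sqrt{c_1}$ for $i\neq j$, so
\[
R_j\le4T_j,\qquad|\Lambda_j-M_j-\xi_j|\le C\delta T_j\le Cc_1|M_j|,\qquad|\xi_j|\le\sqrt{c_1}\,|M_j|.
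\]
Hence $|\Lambda_j|\ge|M_j|/2$ and $j$ is good. Also $|M_j|^2\ge T_j\ge cn$, since $D$ is bounded. Expanding $1/\Lambda_j$ shows that both terms on the left of \eqref{exp} are at most $C(\delta+|M_j|^{-1})T_j|M_j|^{-2}$.
\end{proof}

The next lemma will let us replace a rough test function by its local averages.

\begin{lemma}\label{average}
There is an absolute constant $\tau_0>0$ with the following property. Let $U=(U_j)_{j\in J}$ be finitely many independent uniform points of $Q$. Let $\varepsilon_j$ be holomorphic on $\{u\in\C^J:\max_i|u_i|<3\}$, with $|\varepsilon_j|\le\tau_j\le\tau_0$. Suppose that changing $u_i$ alone, $i\ne j$, changes $\varepsilon_j$ by at most $\tau_{ji}$, where $\sum_{i\ne j}\tau_{ji}\le\tau_j$. Let $g_j$ be real Borel functions on the unit disc with $|g_j|\le b_j\le b$ and $\int_Qg_j\,dA=0$. Then
\[
\E\Big|\sum_jg_j\big(U_j+\varepsilon_j(U)\big)\Big|\le\Big(\sum_j\int_Qg_j^2\,dA\Big)^{1/2}+Cb+C\sum_jb_j\tau_j,
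\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $d\in\{1,2\}$. Let $\Phi,\Psi$ be holomorphic maps on the polydisc of radius $3$ in $\C^d$, within $2\tau_0$ of the identity and within $\epsilon$ of each other. We claim that the images under $\Phi$ and $\Psi$ of the uniform law on $Q^d$ are within $C\epsilon$ in total variation.

Indeed, by Cauchy's estimates and the contraction principle, both maps are injective on the polydisc of radius $2$. They have holomorphic inverses on the polydisc of radius $3/2$, and these differ by at most $C\epsilon$. The Jacobians of the inverses are then bounded and differ by at most $C\epsilon$ on the unit polydisc, which carries both image laws. The density of the first law is $1_{Q^d}(\Phi^{-1})|\det(\Phi^{-1})'|^2$, and similarly for the second. The two indicators differ only where $\Phi^{-1}$ is within $C\epsilon$ of $\partial Q^d$, a set of volume $O(\epsilon)$. This proves the claim.

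Write $V_j=g_j(U_j+\varepsilon_j(U))$. Conditioning on all coordinates except $U_j$ gives $\E V_j^2\le\int_Qg_j^2\,dA+Cb_j^2\tau_j$. For $i\ne j$, condition on all coordinates except $U_i,U_j$. Replace $u_i$ by $0$ in $\varepsilon_j$, and $u_j$ by $0$ in $\varepsilon_i$. By the claim with $d=2$, this changes the expectation of $V_iV_j$ by at most $Cb_ib_j(\tau_{ij}+\tau_{ji})$. The new expectation factorizes. By the claim with $d=1$, its factors have modulus at most $Cb_i\tau_i$ and $Cb_j\tau_j$. Summing, with $B=\sum_jb_j\tau_j$, we obtain
\[
\E\Big(\sum_jV_j\Big)^2\le\sum_j\int_Qg_j^2\,dA+CbB+CB^2.\qedhere
\]
\end{proof}

The last lemma produces the logarithm in $\sigma_n$. It uses the standard device of splitting uniform components off a density. A \emph{modulus} for a function $G$ on $\C$ is a concave non-decreasing $\omega$ with $\omega(0)=0$ and $|G(x+u)-G(x)|\le\omega(|u|)$. Put $a_t=\sqrt{(t+2)\log(t+2)}$.

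\begin{lemma}\label{cov}
Let $S_t(z)=\sum_{i\le t}\kappa(z,Z_i)$. If $G_1,G_2$ are bounded real Borel functions with moduli $\omega_1,\omega_2$, then for distinct $z_1,z_2\in D$ and all $N$,
\[
\big|\Cov\big(G_1(S_N(z_1)),G_2(S_N(z_2))\big)\big|\le C\lg(z_1,z_2)\sum_{t=0}^{N-1}\frac{\omega_1(a_t)\omega_2(a_t)}{a_t^2},
\]
where $C$ depends only on $\nu$.
\end{lemma}

\begin{proof}
Fix $z\in D$ and $G$ with modulus $\omega$, and let $H_t(x)=\E G(x+S_t(z))$. We first show that
\begin{equation}\label{smooth}
|H_t(x+u)-H_t(x)|\le C(1+|u|)\,\omega(a_t)/a_t.
\end{equation}
For bounded $t$ this follows from $\omega(|u|)\le(1+|u|)\omega(a_t)$, so let $t$ be large.

A Lipschitz domain satisfies a uniform interior cone condition. So for all large $l$, uniformly in $z$, the domain contains a disc of radius $c2^{-l}$ centered at distance $2^{-l}$ from $z$. These discs are disjoint if $c$ is small. The image of the $l$th disc under $\kappa(z,\cdot)$ contains an axis-parallel square of side $c2^l$, on which the density of $\kappa(z,Z_1)$ is at least $c2^{-4l}$. We may therefore represent $\kappa(z,Z_i)$ as $x_i+d_iU_i$. Here $U_i$ is uniform on $Q$ and independent of $(x_i,d_i)$, we have $\PP(d_i=c2^l)=c'4^{-l}$ for large $l$, and $d_i=0$ otherwise.

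Let $V=\sum_{i\le t}d_i^2$. Since $1-\E e^{-d_1^2/\sqrt t}\ge ct^{-1/2}\log t$, we have $\E e^{-V/\sqrt t}\le e^{-c\sqrt t\log t}$. Thus $\PP(V<c_2a_t^2)\le C/a_t$ for a small constant $c_2$.

Given the $d_i$ with $V>0$, the real and imaginary parts of $\sum d_iU_i$ are independent. They have the same even log-concave density $q$, of variance $V/12$. Hence $\int|dq|=2q(0)\le C/\sqrt V$ and $\int|x|\,|dq(x)|=1$. Each partial derivative of $G*(q\otimes q)$ is therefore bounded by
\[
\iint\omega(|x|+|y|)\,|dq(x)|\,q(y)\,dy\le C\,\omega(\sqrt V)/\sqrt V,
\]
where we used $\omega(r)\le(1+r/\sqrt V)\,\omega(\sqrt V)$. If $V\ge c_2a_t^2$, this is at most $C\omega(a_t)/a_t$. On the complementary event we use $\omega(|u|)\le(1+|u|)\omega(a_t)$. This proves \eqref{smooth}.

Now reveal $Z_1,\ldots,Z_N$ in order. By \eqref{smooth} and \eqref{kernel}, the $i$th martingale difference of $G(S_N(z))$ has modulus at most $C|z-Z_i|^{-1}\omega(a_{N-i})/a_{N-i}$. The covariance is the sum of the expected products of corresponding differences, so \eqref{kernel} finishes the proof.
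\end{proof}

\section{Proofs and final remarks}

\begin{proof}[Proof of Theorem \ref{t1}]
Lowering $\alpha$ and $\beta$ if necessary, we assume $0<s\le1/3$. Call a quantity \emph{negligible} if its $L^1$ norm is $O(\sigma_n)+o(\sqrt n)$. We show that $\bar L_n^{(k)}(f)-\bar L_n(f)$ is negligible. This suffices, because $\sigma_n=o(\sqrt n)$ when $s=1/3$ and $\sqrt n=o(\sigma_n)$ when $s<1/3$. Set $\delta=n^{-5/6}$.

\emph{Step 1: writing $\nu$ as a mixture of uniform laws on squares.}
Take nested square grids of mesh $2^{-l}\delta$, $l\ge0$. Let $\rho_l(z)$ be the infimum of $\rho$ over the square of the $l$th grid containing $z$, and let $\rho_{-1}=0$. Given the zeros, choose $\ell_1,\ldots,\ell_n$ independently: $\ell_j=2^{-l}\delta$ with probability $(\rho_l-\rho_{l-1})(Z_j)/\rho(Z_j)$, and $\ell_j=0$ with the remaining probability. Let $Y_j$ be the center of the grid square of side $\ell_j$ containing $Z_j$, with $Y_j=Z_j$ if $\ell_j=0$. Since $\rho_l-\rho_{l-1}$ is constant on the squares of the $l$th grid,
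\[
Z_j=Y_j+\ell_jU_j,
\]
where $U_j$ is uniform on $Q$ and independent of $(Y_j,\ell_j)$. (If $\ell_j=0$, sample $U_j$ separately.) The triples $(Y_j,\ell_j,U_j)$ are i.i.d.

Let $I_j$ be the indicator of $\{\operatorname{dist}(Z_j,\partial D)>2\delta\}$. By {\bf A1} and $\rho\in\HH_\beta$,
\begin{equation}\label{sides}
\PP(I_j=0)\le C\delta,\qquad I_j\,\PP(\ell_j<h\mid Z_j)\le Ch^\beta\quad(0<h\le\delta).
\end{equation}
The average $f_\ell(z)=\int_Qf(z+\ell u)\,dA(u)$ has modulus $C\omega_\ell$, where $\omega_\ell(h)=\min(h^\alpha,h\ell^{\alpha-1})$ and $\omega_0(h)=h^\alpha$ for $h>0$. For every $\theta\in[1/3,1]$,
\begin{equation}\label{meanmod}
\E[I_j\,\omega_{\ell_j}(h)\mid Z_1,\ldots,Z_n]\le C\big(h^s+(h/\delta)^\theta\big).
\end{equation}
This is clear for $h\ge\delta$. For $h<\delta$, by \eqref{sides}, the values $\ell_j<h$ contribute at most $Ch^s$. The dyadic values in $[h,\delta)$ contribute at most $C\sum_\ell h\ell^{s-1}\le Ch^s$. The value $\delta$ contributes at most $h/\delta$.

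Combining \eqref{meanmod} for $\theta=3/5$ with \eqref{mom}, we see that
\begin{equation}\label{neg}
n\,\E\big[I_1\omega_{\ell_1}(\delta\Theta_1/n)\big]\le C\big(n^{1-11s/6}+n^{2/5}\big)\log n
\end{equation}
is negligible. So is the number of $j$ for which $I_j=0$ or $\mathcal G_j$ fails.

We also record that if $v_n/\delta\to0$ in probability, then
\begin{equation}\label{leb}
\E\int_Q|f(Y_1-v_n+\ell_1u)-f(Z_1)|^2\,dA(u)\to0.
\end{equation}
For $\alpha>0$ this follows from continuity. If $\alpha=0$, then $\beta>0$, so with probability tending to one $\ell_1=\delta$ and $|v_n|\le\delta$. The integral is then at most $\delta^{-2}\int_{|w|\le3\delta}|f(Z_1+w)-f(Z_1)|^2\,dA(w)$. This tends to zero almost surely by Lebesgue's differentiation theorem, and bounded convergence applies.

\emph{Step 2: averaging the test function.}
Apply Lemma \ref{pair} with $y_i=Y_i$ and $z_i=Z_i$, and write $W_j=Z_j-\Delta_j$ for good $j$. The number of remaining zeros of $p_n^{(k)}$ is at most the number of indices that are not good. Hence $L_n^{(k)}(f)-\sum_{j\text{ good}}f(W_j)$ is negligible.

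Condition on all $(Y_i,\ell_i)$, which determines the good indices. Let $\tau_j=C\eta_j/\ell_j$, with $C\ge1$ as in Lemma \ref{pair}. Let $J$ be the set of good $j$ with $\ell_j>0$ and $\tau_j\le\tau_0$, and condition also on $U_i$ for $i\notin J$. Lemma \ref{pair} shows that Lemma \ref{average} applies to
\[
\varepsilon_j=\frac{k/\Lambda_j-\Delta_j}{\ell_j},\qquad g_j(u)=f(Y_j-k/\Lambda_j+\ell_ju)-f_{\ell_j}(Y_j-k/\Lambda_j),
\]
with $b_j=C\ell_j^\alpha$. Here
\[
g_j(U_j+\varepsilon_j)=f(W_j)-f_{\ell_j}(Y_j-k/\Lambda_j),\qquad b_j\tau_j\le C\min(1,\omega_{\ell_j}(\eta_j)).
\]
For good $j\notin J$ we have $\ell_j\le C\eta_j$, so $|f(W_j)-f_{\ell_j}(Y_j-k/\Lambda_j)|$ is itself at most $C\min(1,\omega_{\ell_j}(\eta_j))$. The sum of these minima over all good $j$ is negligible, by \eqref{exp} and \eqref{neg}.

Moreover $\E\sum_{j\in J}\int_Qg_j^2\,dA=o(n)$. This follows from \eqref{leb}, because $|\Lambda_1|\ge|M_1|/2$ on $\mathcal G_1$ and a variance is at most the second moment about any constant. We may thus replace $f(W_j)$ by $f_{\ell_j}(Y_j-k/\Lambda_j)$ with a negligible total error. Using \eqref{exp} and \eqref{neg} once more, we obtain
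\begin{equation}\label{reduce}
L_n^{(k)}(f)=\sum_jI_jf_{\ell_j}(Y_j-k/M_j)+\sum_jG_j(\xi_j)+\text{negligible},
\end{equation}
where
\[
G_j(x)=I_j\big[f_{\ell_j}(Y_j-k/M_j+kx/M_j^2)-f_{\ell_j}(Y_j-k/M_j)\big].
\]
The variables $I_jf_{\ell_j}(Y_j-k/M_j)-f(Z_j)$ are i.i.d., and they tend to zero in $L^2$ by \eqref{leb}. After centering, the first sum in \eqref{reduce} therefore differs from $\bar L_n(f)$ by $o(\sqrt n)$ in $L^2$.

\emph{Step 3: the variance of the second sum.}
Let $A_j=G_j(\xi_j)$. The function $G_j$ is bounded and has modulus $\tilde\omega_j(x)=CI_j\omega_{\ell_j}(x/(n\mu_j)^2)$. By \eqref{meanmod},
\begin{equation}\label{tilde}
\E[\tilde\omega_j(x)\mid Z_1,\ldots,Z_n]\le C\mu_j^{-2\theta}\big((xn^{-2})^s+(xn^{-7/6})^\theta\big).
\end{equation}
For $j=1,2$ put $\xi_j'=\sum_{i=3}^n\kappa(Z_j,Z_i)$ and $A_j'=G_j(\xi_j')$. Then
\[
|A_j-A_j'|\le B_j:=\tilde\omega_j(C/|Z_1-Z_2|),\qquad|A_j'|\le B_j':=\tilde\omega_j(|\xi_j'|).
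\]
Take $\theta=3/5$ in \eqref{tilde}. The moment bound \eqref{mom} holds for $|\xi_j'|^2$ as well, and $s\le1/3$, so
\begin{align*}
\E[B_j\mid Z_1,Z_2]&\le C\mu_j^{-6/5}|Z_1-Z_2|^{-3/5}\,n^{-2s},\\
\E[B_j'\mid Z_1,Z_2]&\le C\mu_j^{-6/5}\,n^{-6s/5}\log n.
\end{align*}
In particular $\E A_1^2\le C\E|A_1|\to0$.

Given $Z_1,Z_2$, the variable $B_1$ is independent of $(B_2,B_2')$, and likewise with the indices exchanged. Also $\E(\mu_1\mu_2|Z_1-Z_2|)^{-6/5}<\infty$, by {\bf A2} and Young's convolution inequality with all three exponents equal to $3/2$. Hence
\begin{equation}\label{cross}
|\Cov(A_1,A_2)-\Cov(A_1',A_2')|\le Cn^{-16s/5}\log n=o(\sigma_n^2/n^2).
\end{equation}

Now condition on the triples with indices $1$ and $2$. The conditional means of $A_1'$ and $A_2'$ are independent, since each depends only on its own triple. So $\Cov(A_1',A_2')$ is the expectation of the conditional covariance, which we bound by Lemma \ref{cov}. For $x\le a_n$ we have
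\[
(xn^{-7/6})^{4/5}\le C(xn^{-2})^{1/3}\le C(xn^{-2})^s.
\]
Thus \eqref{tilde} with $\theta=4/5$ gives
\begin{align*}
|\Cov(A_1',A_2')|&\le C\,\E\big[\lg(Z_1,Z_2)(\mu_1\mu_2)^{-8/5}\big]\,n^{-4s}\sum_{t<n}a_t^{2s-2}\\
&\le Cn^{-3s}(\log n)^{s-1}=C\sigma_n^2/n^2.
\end{align*}
The expectation is finite by {\bf A2} and H\"older's inequality with exponents $9$ and $9/8$. Together with \eqref{cross}, this yields $\Var\sum_jA_j\le C\sigma_n^2+o(n)$, as required.
\end{proof}

The two examples come from one construction, so we treat them together.

\begin{proof}[Proof of Theorems \ref{t2} and \ref{t3}]
In Theorem \ref{t3} we may increase $\alpha$ and $\beta$ slightly, so assume $\alpha,\beta>0$ in both cases.

\emph{Step 1: the density.}
Let $\lambda_l=2\pi\cdot2^{l!}$, and choose $l_0$ with $\sum_{l\ge l_0}\lambda_l^{-\beta}\le1/2$. On the unit disc put
\begin{equation}\label{rho}
\rho(z)=\frac1\pi\Big(1+\sum_{l\ge l_0}\lambda_l^{-\beta}\cos(\lambda_l|z|^2)\Big).
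\end{equation}
This Weierstrass-type series is a probability density in $\HH_\beta$ satisfying {\bf A1}. The function $F(z)=\nu\{\zeta:|\zeta|\le|z|\}$ is Lipschitz and lies between $|z|^2/2$ and $3|z|^2/2$ on the disc. Since $m(z)=F(z)/z$, {\bf A2} holds.

Let $\mathcal A=\{1/4\le|z|\le3/4\}$. Fix a smooth radial $\phi\ge0$, $\phi\not\equiv0$, supported in $\{1/3<|z|<2/3\}$. For $z\in\mathcal A$ define
\begin{equation}\label{chi}
\chi(z,\zeta)=\Re\frac{\bar z\,\kappa(z,\zeta)}{m(z)^2}=\frac{|z|^2}{F(z)^2}\Big(\Re\frac z{z-\zeta}-F(z)\Big).
\end{equation}
Then $\chi(z,\cdot)$ has $\nu$-mean zero. By \eqref{kernel},
\begin{equation}\label{chibd}
|\chi(z,\zeta)|\le\frac C{|z-\zeta|},\qquad\int|\chi(z,\cdot)-\chi(w,\cdot)|\,d\nu\le C|z-w|\lg(z,w).
\end{equation}

\emph{Step 2: the test function.}
We choose degrees $n=n_l$ and put $\gamma_l=2k\lambda_l\sqrt n/(n-1)^2$.
\begin{itemize}
\item For Theorem \ref{t2}, let $n_l=\lceil\lambda_l^{2/3}(\log\lambda_l)^{1/3}\rceil$. Then $\gamma_l^2\log n_l$ has a finite positive limit.
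\item For Theorem \ref{t3}, let $n_l=\lceil(2k\lambda_l/\gamma)^{2/3}\rceil$, where $\gamma>0$ is a small constant. Then $\gamma_l\to\gamma$.
\end{itemize}
In both cases $\lambda_l=n^{3/2+o(1)}$, $\lambda_{l-1}=n^{o(1)}$, and $\lambda_{l+1}$ grows faster than any power of $n$. From now on $l$ is large. Let
\[
c_l(z)=\int e^{\ii\gamma_l\chi(z,\zeta)/\sqrt n}\,d\nu(\zeta),\qquad z\in\mathcal A.
\]
The inequality $|e^{\ii x}-1-\ii x|\le\min(x^2,2|x|)$ and \eqref{chibd} give
\begin{equation}\label{cl}
|1-c_l|\le C\gamma_l^2\,\frac{\log n}n,\qquad|c_l|^{-n}\le\Pi_l:=n^{C_0\gamma_l^2},
\end{equation}
with $C_0$ independent of $\gamma$. By \eqref{chibd} again,
\begin{equation}\label{clcont}
|c_l(z)^{1-n}-c_l(w)^{1-n}|\le C\Pi_l\sqrt n\,|z-w|\lg(z,w).
\end{equation}
Define the radial functions
\[
\psi_l(z)=|z|^2+\frac{2k|z|^2}{(n-1)F(z)},\qquad g_l=\lambda_l^{-\alpha}\,\Pi_l^{-1}\,\phi\,c_l^{1-n}\,e^{\ii\lambda_l\psi_l},
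\]
with $g_l=0$ outside $\mathcal A$. Then $|g_l|\le C\lambda_l^{-\alpha}$ and
\[
|g_l(z)-g_l(w)|\le C\lambda_l^{-\alpha}\min(1,\lambda_l|z-w|)^{1/2}.
\]
As $0<\alpha<1/2$, the sum $g=\sum g_l$ over all large $l$ belongs to $\HH_\alpha$. We take $f=\Im g$ for Theorem \ref{t2} and $f=\Re g$ for Theorem \ref{t3}.

\emph{Step 3: reduction to a product.}
Define $u_l$, $\mathcal E$ and $\mathcal M_l$ by
\[
1+\frac{\gamma_l}{\sqrt n}u_l(z,\zeta)=\frac{e^{\ii\gamma_l\chi(z,\zeta)/\sqrt n}}{c_l(z)},\qquad\mathcal E(z)=\prod_{i=1}^n\Big(1+\frac{\gamma_l}{\sqrt n}u_l(z,Z_i)\Big),
\]
\[
\mathcal M_l=\int\phi\,(\mathcal E-1)\,dA.
\]
Each factor of $\mathcal E$ has mean one and modulus at most $\Pi_l^{1/n}$. Write $\approx$ for equality up to an error of $L^1$ norm at most $n^{1/2+o(1)}$. We claim that
\begin{equation}\label{key}
\bar L_n^{(k)}(g)\approx b_l\mathcal M_l,\qquad b_l=\frac{n\lambda_l^{-s}}{2\pi\Pi_l}.
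\end{equation}

Use Lemmas \ref{pair} and \ref{typical} with $\delta=0$ and $y_i=Z_i$. Apart from $o(\sqrt n)$ of them in expectation, the zeros of $p_n^{(k)}$ are the points $W_j=Z_j-\Delta_j$ for which $\mathcal G_j$ holds. For these, $|\Delta_j|\le C/(n\mu_j)\le Cn^{-1/2}$.

The terms $g_{l'}$ with $l'>l$ contribute $o(1)$. The sum $g_<$ of the terms with $l'<l$ is uniformly bounded, and is $1/2$-H\"older with constant $n^{o(1)}$. Hence $\bar L_n^{(k)}(g_<)\approx\bar L_n(g_<)\approx0$. It remains to treat $g_l$.

On $\mathcal G_j$, we have $g_l(W_j)=0$ unless $Z_j\in\mathcal A$. In that case $\Delta_j=k/M_j-k\xi_j/M_j^2+O(T_j/n^3)$ and $|\Delta_j|\le C/n$. Expand $|W_j|^2=|Z_j|^2-2\Re(\bar Z_j\Delta_j)+O(n^{-2})$. The second term of $\psi_l$ cancels the contribution of $k/M_j$ up to $O(n^{-2})$. Since $T_j\ge cn$, we get
\[
\lambda_l\psi_l(W_j)=\lambda_l|Z_j|^2+\frac{\gamma_l}{\sqrt n}\sum_{i\ne j}\chi(Z_j,Z_i)+O(\lambda_lT_j/n^3).
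\]
By \eqref{mom} with $\theta$ close to $1$, $\E\min(1,\lambda_lT_j/n^3)\le n^{-1/2+o(1)}$. By \eqref{clcont}, evaluating the amplitude of $g_l$ at $Z_j$ instead of $W_j$ costs $O(n^{-1/2}\log n)$. Let $\varphi(z)=\phi(z)e^{\ii\lambda_l|z|^2}$, and let $\mathcal E_j$ be $\mathcal E$ without its $j$th factor. We have shown that
\[
L_n^{(k)}(g_l)\approx\lambda_l^{-\alpha}\Pi_l^{-1}\sum_j\varphi(Z_j)\mathcal E_j(Z_j).
\]

Put $N_j=\varphi(Z_j)\mathcal E_j(Z_j)-\int\varphi\,\mathcal E_j\,d\nu$. For $i\ne j$, define $N_j^i$ in the same way with the $i$th factor also omitted. Both have mean zero in $Z_j$, and $N_j^i$ does not involve $Z_i$. Therefore
\[
\E\,N_j\overline{N_i}=\E\,(N_j-N_j^i)\overline{(N_i-N_i^j)}.
\]
Each factor of $\mathcal E(z)$ has variance $|c_l(z)|^{-2}-1\le Cn^{-1}\log n$. So the right side has modulus at most $C\Pi_l^2n^{-1}\log n$, and $\E|\sum_jN_j|^2\le C\Pi_l^2n\log n$. The same variance bound lets us replace $\mathcal E_j$ by $\mathcal E$ in the integrals. Hence
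\[
L_n^{(k)}(g_l)\approx n\lambda_l^{-\alpha}\Pi_l^{-1}\int\phi\,\mathcal E\,e^{\ii\lambda_l|z|^2}\rho\,dA.
\]

Now insert \eqref{rho}. The frequencies above $\lambda_l$ contribute $o(1)$. If $\rho_<$ denotes the part of $\rho$ with frequencies below $\lambda_l$, including the constant, the rest of $e^{\ii\lambda_l|z|^2}\rho$ equals
\[
\frac{\lambda_l^{-\beta}}{2\pi}+\frac{\lambda_l^{-\beta}}{2\pi}e^{2\ii\lambda_l|z|^2}+\rho_<\,e^{\ii\lambda_l|z|^2}.
\]
The Lipschitz constant of $\rho_<$ is $n^{o(1)}$. Telescoping the product and using \eqref{chibd} gives
\[
\E|\mathcal E(z)-\mathcal E(w)|\le C\Pi_l\sqrt n\,|z-w|\lg(z,w).
\]
In each of the two oscillating integrals, use the coordinates $(|z|^2,\arg z)$ and shift $|z|^2$ by half a period. This preserves area and reverses the sign of the exponential. Each of these integrals therefore has $L^1$ norm at most $\Pi_ln^{1/2+o(1)}/\lambda_l=\Pi_ln^{-1+o(1)}$. Only the constant term remains, and centering proves \eqref{key}.

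\emph{Step 4: the limit in Theorem \ref{t2}.}
By \eqref{chibd} and \eqref{cl}, $|u_l(z,\zeta)|\le C/|z-\zeta|$ and $u_l\to\ii\chi$ pointwise. So for $z\ne w$,
\[
K_l(z,w):=\int u_l(z,\cdot)\overline{u_l(w,\cdot)}\,d\nu\ \to\ K(z,w):=\int\chi(z,\cdot)\chi(w,\cdot)\,d\nu,
\]
and $|K_l|\le C_1\lg$ with $C_1$ independent of $\gamma$. By independence,
\begin{equation}\label{second}
\E\,\mathcal E(z)\overline{\mathcal E(w)}=\big(1+\gamma_l^2K_l(z,w)/n\big)^n.
\end{equation}
Suppose $\gamma_l\to0$, and expand the product $\mathcal E$. Terms of different orders are orthogonal. By \eqref{second}, the terms of order at least two contribute to $\mathcal M_l$ a variable with second moment at most
\[
C\gamma_l^4\iint_{\mathcal A^2}|K_l|^2e^{\gamma_l^2|K_l|}\,dA\,dA=O(\gamma_l^4).
\]
Consequently
\[
\frac{\Im\mathcal M_l}{\gamma_l}=\frac1{\sqrt n}\sum_{i=1}^nH(Z_i)+o_{L^2}(1),\qquad H(\zeta)=\int\phi(z)\chi(z,\zeta)\,dA(z).
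\]
The function $H$ is bounded and has $\nu$-mean zero. For $|\zeta|>2/3$, integrating \eqref{chi} over circles gives $H(\zeta)=-\int\phi\,|z|^2F^{-1}\,dA<0$. So the limit is a non-degenerate normal law. Finally, $b_l\gamma_l/\sigma_{n_l}$ has a finite positive limit, and $n^{1/2+o(1)}=o(\sigma_n)$. Theorem \ref{t2} now follows from \eqref{key}.

\emph{Step 5: the limit in Theorem \ref{t3}.}
Let $\chi_\epsilon(z,\cdot)$ be $\chi(z,\cdot)1_{\{|z-\cdot|>\epsilon\}}$ minus its $\nu$-mean, and let $\chi_0=\chi$. Let $\mathsf W$ be Gaussian white noise on $L^2(\nu)$, and put $\Gamma_\epsilon(z)=\mathsf W(\chi_\epsilon(z,\cdot))$ for $\epsilon>0$. The kernels
\[
K_{\epsilon,\epsilon'}(z,w)=\int\chi_\epsilon(z,\cdot)\chi_{\epsilon'}(w,\cdot)\,d\nu
\]
are bounded by $C_1\lg(z,w)$, after increasing $C_1$, and tend to $K$ off the diagonal as $\epsilon,\epsilon'\to0$. Take $C_1\gamma^2<1$, so that $e^{C_1\gamma^2\lg}$ is integrable on $\mathcal A^2$. Dominated convergence for second moments shows that
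\begin{equation}\label{chaos}
\mathcal M^{(\gamma)}=\lim_{\epsilon\to0}\int\phi(z)\Big(e^{\ii\gamma\Gamma_\epsilon(z)+\frac{\gamma^2}2\E\Gamma_\epsilon(z)^2}-1\Big)\,dA(z)
\end{equation}
exists in $L^2$. This is the centered imaginary multiplicative chaos of the field with covariance $K$; see \cite{jsw} for the general theory.

The passage from products to such exponentials goes back to Dynkin and Mandelbaum \cite{dm}, and here it can be checked directly. Define $\mathcal M_l^\epsilon$ like $\mathcal M_l$, with $\chi_\epsilon$ in place of $\chi$ throughout. For fixed $\epsilon$, the central limit theorem in the Hilbert space $L^2(\mathcal A)$ shows that $n^{-1/2}\sum_i\chi_\epsilon(\cdot,Z_i)$ converges in law to $\Gamma_\epsilon$. The corresponding factor $c_l^{-n}$ converges uniformly to $e^{\gamma^2\E\Gamma_\epsilon^2/2}$. So $\mathcal M_l^\epsilon$ converges in law to the integral in \eqref{chaos}. As in \eqref{second}, dominated convergence gives
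\begin{multline*}
\lim_{l\to\infty}\E|\mathcal M_l-\mathcal M_l^\epsilon|^2\\
=\iint\phi(z)\phi(w)\big(e^{\gamma^2K}-e^{\gamma^2K_{0,\epsilon}}-e^{\gamma^2K_{\epsilon,0}}+e^{\gamma^2K_{\epsilon,\epsilon}}\big)\,dA\,dA,
\end{multline*}
which tends to zero with $\epsilon$. Thus $\mathcal M_l\to\mathcal M^{(\gamma)}$ in law. For small $\gamma$ and large $l$,
\[
b_l=n^{1-3s/2-C_0\gamma^2+o(1)}\ge n^{1/2+c}.
\]
By \eqref{key}, $\bar L_{n_l}^{(k)}(f)/b_l$ converges in law to $\Re\mathcal M^{(\gamma)}$.

It remains to choose $\gamma$ so that this limit is not normal. Its Wiener chaos expansion has the form $\Re\mathcal M^{(\gamma)}=-\frac{\gamma^2}2\mathcal Q+\mathcal R_\gamma$, where $\mathcal Q$ lies in the second chaos and does not depend on $\gamma$, and
\begin{align*}
\E\mathcal Q^2&=2\iint\phi(z)\phi(w)K^2\,dA\,dA,\\
\E\mathcal R_\gamma^2&=\iint\phi(z)\phi(w)\big(\cosh(\gamma^2K)-1-\tfrac12\gamma^4K^2\big)\,dA\,dA=O(\gamma^8).
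\end{align*}
We have $\mathcal Q\ne0$, since $\iint\phi(z)\phi(w)K\,dA\,dA=\int H^2\,d\nu>0$. A non-zero element of the second chaos has positive fourth cumulant, so $\mathcal Q$ is not normal. The normal laws, including the degenerate ones, form a weakly closed set, and $-2\gamma^{-2}\Re\mathcal M^{(\gamma)}\to\mathcal Q$ as $\gamma\to0$. Hence $\Re\mathcal M^{(\gamma)}$ is neither normal nor constant for all small $\gamma$. The last assertion of Theorem \ref{t3} follows from the convergence of types theorem.
\end{proof}

\begin{remark}
Our proofs do not use the trace identity in \cite[Section 2]{hc}, which is not valid as stated. For the zeros $0,1,-1$ its two sides are $2\cos(t/\sqrt3)-2\cos t$ and $\frac23t\sin t$.
\end{remark}

\begin{remark}
Taking $l_0$ large makes the density \eqref{rho} as close as we like to $1/\pi$ in the supremum norm. For the density $1/\pi$ itself, Theorem \ref{t1} gives the central limit theorem for every bounded Borel test function. We have not determined the threshold for laws that violate {\bf A1} or {\bf A2}, or for $k$ growing with $n$.
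\end{remark}

\begin{thebibliography}{99}

\bibitem{dm} E. B. Dynkin and A. Mandelbaum, \emph{Symmetric statistics, Poisson point processes, and multiple Wiener integrals}, Ann. Statist. \textbf{11} (1983), 739--745.

\bibitem{h} B. Hanin, \emph{Pairing of zeros and critical points for random polynomials}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{53} (2017), 1498--1511.

\bibitem{hc} I-S. Hu and C.-C. Chang, \emph{The common limit of the linear statistics of zeros of random polynomials and their derivatives}, arXiv preprint, January 2017.

\bibitem{j} J. Jalowy, \emph{Heat flow and repeated differentiation of polynomials with i.i.d. roots}, arXiv:2609.24867.

\bibitem{jsw} J. Junnila, E. Saksman and C. Webb, \emph{Imaginary multiplicative chaos: moments, regularity and connections to the Ising model}, Ann. Appl. Probab. \textbf{30} (2020), 2099--2164.

\bibitem{k} Z. Kabluchko, \emph{Critical points of random polynomials with independent identically distributed roots}, Proc. Amer. Math. Soc. \textbf{143} (2015), 695--702.

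\bibitem{ks} Z. Kabluchko and H. Seidel, \emph{Distances between zeroes and critical points for random polynomials with i.i.d. zeroes}, Electron. J. Probab. \textbf{24} (2019); arXiv:1807.02140.

\bibitem{mv} M. Michelen and X.-T. Vu, \emph{Almost sure behavior of the zeros of iterated derivatives of random polynomials}, Electron. Commun. Probab. \textbf{29} (2024).

\bibitem{ow} S. O'Rourke and N. Williams, \emph{On the local pairing behavior of critical points and roots of random polynomials}, Electron. J. Probab. \textbf{25} (2020); theorem numbers refer to arXiv:1810.06781.

\bibitem{pr} R. Pemantle and I. Rivin, \emph{The distribution of zeros of the derivative of a random polynomial}, in Advances in Combinatorics, Springer, 2013, 259--273.

\bibitem{z} H. Zhu, \emph{Convergence for small-order derivatives of random polynomials with independent roots}, arXiv:2609.15984.

\end{thebibliography}

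\end{document}
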